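\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,dsfont}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\p}{\partial}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\L}{\mathrm{L}}
\newcommand{\W}{\mathrm{W}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\oP}{\overline{P}}
\DeclareMathOperator{\divg}{div}

\title{Maximal wave height in the control region for the regularized Shallow-Water Equations: a four-fifths law in 1D, and unboundedness in 2D}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Court, Kunisch and Pfeiffer proposed to maximize the final height of the water at a free point (in 1D), or its squared $\L^2$ norm on a curve (in 2D), minus the cost $\frac{\alpha}{2}\|\xi\|_{\L^2}^2$ of a localized force, for the shallow-water equations with an artificial viscosity $\kappa$. We ask whether the regularization makes this quantity bounded. The basin is closed and initially at rest, $0<\kappa\le1$, and solutions are strong with positive depth. In dimension 1 the answer is yes: the height never exceeds $C(1+(\|\xi\|_{\L^2}/\kappa)^{4/5})$. As $\kappa\to0$, this order can be reached at any point of the control region with any fixed budget, however small, and only by controls which almost dry a part of that region. The optimal value is then of order $\alpha^{-2/3}\kappa^{-4/3}$. In dimension 2, at fixed viscosity and for any curve meeting the control region, the value is infinite as soon as $\alpha\kappa^3$ is small. Moreover, the height on such a curve is unbounded along a sequence of controls which is bounded in every $\L^q$, $q<\infty$.
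\end{abstract}

\noindent{\bf Keywords:} Shallow-water equations, Optimal control, Parabolic regularization, Vacuum, Weak entropies, Focusing.\\[4pt]
\noindent{\bf AMS subject classifications (2020): 49J20, 35L65, 35Q35, 35B45, 35B25.}

\tableofcontents

\section{Introduction}

This article concerns the water in a closed basin $\Omega\subset\R^d$, $d=1$ or $2$, set in motion by a force $\xi$ which acts in an open subset $\omega$. The height $H$, the velocity $v$ and the momentum $m=Hv$ obey the Shallow-Water equations with a parabolic regularization:
\begin{eqnarray}\label{sys}
\left\{\begin{array}{rcl}
\p_tH-\kappa\Delta H+\divg m=0 & & \text{in }\Omega\times(0,T),\\[2pt]
\p_tm-\kappa\Delta m+\divg(m\otimes v)+\nabla\big(\frac g2H^2\big)=\mathds{1}_\omega\xi & & \text{in }\Omega\times(0,T),\\[2pt]
m=0,\quad \p_nH=0 & & \text{on }\p\Omega\times(0,T),\\[2pt]
(H,m)(\cdot,0)=(H_0,0) & & \text{in }\Omega.
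\end{array}\right.
\end{eqnarray}
Here $H_0>0$ is a constant and $0<\kappa\le1$. Court, Kunisch and Pfeiffer~\cite{CKP} introduced the problem of choosing the force, together with a point $\eta$ or a curve $\Gamma$, so that the wave is as high as possible there at time $T$:
\begin{eqnarray*}
(\mathcal P) & & \left\{\begin{array}{ll}
\displaystyle\text{maximize } J=H(\eta,T)-\frac\alpha2\|\xi\|^2 & \text{if }d=1,\\[8pt]
\displaystyle\text{maximize } J=\int_\Gamma H(\cdot,T)^2\,\d\Gamma-\frac\alpha2\|\xi\|^2 & \text{if }d=2,
\end{array}\right.
\end{eqnarray*}
where $\alpha>0$ and $\|\xi\|$ is the norm in $\L^2(\omega\times(0,T))$. They derive optimality conditions under a constraint $\|\xi\|_{\L^p}^p\le c$, on a time interval which depends on $c$ and $\kappa$. For the computations they neglect $\kappa$, and they regard $c$ as so large that the constraint is inactive. This suggests a question which, to our knowledge, has not been studied. \emph{Without the constraint, does the regularized problem have a finite value, and if so, how large must $c$ be for the constraint not to matter?}

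The answer depends on the dimension. In dimension 1, every strong solution with positive depth satisfies
\begin{equation}\label{law}
\max H\le C\Big(1+\big(\|\xi\|/\kappa\big)^{4/5}\Big)
\end{equation}
(Theorem~\ref{th-up}). For small $\kappa$ this order is attained at any prescribed $\eta\in\omega$, for all budgets between an arbitrarily small fixed number and $\kappa^{-3/2}$ (Theorem~\ref{th-low}). With a fixed budget, it can be attained only if the depth falls to $O(\kappa^{3/5})$ somewhere in $\omega$ (Theorem~\ref{th-dry}). It follows that, as $\kappa\to0$, the value of $(\mathcal P)$ is of order $\alpha^{-2/3}\kappa^{-4/3}$, and that for $p=2$ the constraint ceases to matter when $c$ is of order $\alpha^{-5/3}\kappa^{-4/3}$ (Corollary~\ref{cor}).

In dimension 2 there is no analogue of~\eqref{law}. At fixed viscosity, the height is unbounded along a sequence of controls which is bounded in every $\L^q$, $q<\infty$. If $\Gamma$ meets $\omega$ and $\alpha\kappa^3$ is small, the value of $(\mathcal P)$ is $+\infty$ (Theorem~\ref{th-2D}).

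The lower bounds use a target which meets $\omega$. This is allowed when $\eta$ is free in $\Omega$, and the case is mentioned in~\cite[section~2.3]{CKP}. The optimality conditions and the numerical examples of that paper concern targets away from $\omega$. For those we prove only the one-dimensional upper bounds.

\paragraph{The mechanism.}
The exponents can be guessed as follows. The control first dries a patch of the basin, leaving a thin film of mass $M$. Bringing this film to a speed $V$ over a fixed distance costs $\|\xi\|^2\approx M^2V^3$. If all its particles aim at one point, the film contracts down to the viscous length $\kappa/V$. It then has height $M(V/\kappa)^d$, provided that this height is $O(V^2)$, so that the pressure does not stop the contraction earlier. For $d=1$ the best choice is $M=\kappa V$, which gives $\|\xi\|^2\approx\kappa^2V^5$ and $H\approx V^2$. For $d=2$ one finds $\int_\Gamma H^2\approx\kappa^{-3}M^2V^3$, so that the gain is proportional to the cost.

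\paragraph{Link with estimates for isentropic gas dynamics.}
An optimal wave maker was shown to exist for a dispersive model in~\cite{NDZ}. For~\eqref{sys} the difficulty is that the acceleration is $\xi/H$, and no lower bound on $H$ is available. Thus neither the energy inequality nor the invariant regions of~\cite{CCS} give a bound in terms of $\|\xi\|$. Berthelin and Vovelle~\cite{BV} treat the same one-dimensional parabolic system with a random force. Their force vanishes with the density, and their pointwise bounds require it to be supported in an invariant region. For the one-dimensional Navier--Stokes equations, Haspot~\cite{Has} bounds the density through $\L^1$ norms of momenta. We also work at the $\L^1$ level, but we retain only the momentum carried at high speed, which we measure with the weak entropies of Lions, Perthame and Tadmor~\cite{LPT}. The use of the sign of their fluxes also comes from~\cite{LPT}. The new point is Lemma~\ref{lem-level}. It quantifies the viscous loss when fast water bounces, and so limits what can be gained by accelerating the same water many times.

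\paragraph{Link with quantum fluids.}
A change of velocity turns~\eqref{sys} into a quantum Navier--Stokes system, see~\cite{Jun}. Time-dependent dilations were used for expanding gases by Serre~\cite{Ser}. Carles, Carrapatoso and Hillairet~\cite{CCH} combined them with an entropy relative to a Gaussian to study the spreading of isothermal quantum fluids. We adapt this method to a contracting flow, in which the logarithmic pressure is created by the viscosity. The width and the profile are chosen so that the estimate holds down to the viscous length with no logarithmic loss.

\paragraph{Plan.}
Section~\ref{sec-pb} fixes the notion of solution. The upper bounds are proved in section~\ref{sec-up}. A high wave is constructed in section~\ref{sec-wave}, in both dimensions at once, and the consequences for $(\mathcal P)$ are drawn in section~\ref{sec-appl}. Section~\ref{sec-conc} lists what remains open. The Appendix deals with the uncontrolled system.

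\paragraph{Notation.}
We take $g=1$, which amounts to multiplying $H$, $m$ and $\xi$ by $g$. Controls are extended by zero outside $\omega$. We write $\max H$ for the maximum over $\overline\Omega\times[0,T]$, and $\ball_r$ for the open ball of radius $r$ centered at the origin. The constants $C$ may change from line to line, and never depend on $\kappa$ or $\alpha$.

\section{The optimal control problem}\label{sec-pb}

\subsection{The state equation}

The domain $\Omega$ is an interval $(0,L)$ or a smooth bounded domain of $\R^2$, and $\omega\subset\Omega$ is open and nonempty. System~\eqref{sys} is the conservative system of~\cite[section~5]{CKP}. No boundary condition for $H$ is written there. We use the Neumann condition, which ensures the conservation of mass. Set
\[
\mathscr U_p=\L^p(0,T;\W^{2,p}(\Omega))\cap\W^{1,p}(0,T;\L^p(\Omega)).
\]

\begin{definition}
Fix $p=2$ if $d=1$, and $p\in(2,\infty)$ if $d=2$. A \emph{trajectory} is a solution $(H,m,\xi)$ of~\eqref{sys} such that $\xi\in\L^p(\omega\times(0,T))$, the components of $(H,m)$ lie in $\mathscr U_p$, and $H>0$ on $\overline\Omega\times[0,T]$.
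\end{definition}

The state of a trajectory is continuous, so $J$ is well defined. The \emph{value} of $(\mathcal P)$ is the supremum of $J$ over all trajectories, and also over $\eta\in\Omega$ if $d=1$. For $d=2$ it will be enough to keep $\Gamma$ fixed.

\paragraph{Two other forms of the system.}
In terms of the velocity, the second equation of~\eqref{sys} reads
\begin{equation}\label{vel}
\p_tv+(v\cdot\nabla)v+\nabla H=\kappa\Delta v+2\kappa(\nabla\log H\cdot\nabla)v+\xi/H.
\end{equation}
Next, suppose that $H>0$ and $\p_tH+\divg(Hw)=0$. Then $m=Hw+\kappa\nabla H$ satisfies the first equation of~\eqref{sys}. Substituting it in the second one, we find that the required force is
\begin{equation}\label{resid}
\xi=H\big(\p_tw+(w\cdot\nabla)w+\nabla H\big)-\kappa\divg\big(H(\nabla w+\nabla w^T)\big)-\kappa^2\divg\big(H\nabla^2\log H\big).
\end{equation}
This is the change of velocity of~\cite{Jun}.

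\subsection{The uncontrolled system}

Our controls will be switched off shortly before time $T$. The following result, proved in the Appendix, covers the remaining interval.

\begin{proposition}\label{prop-free}
Let $V\ge1$ and $\eps=\kappa/V$. Consider smooth initial data with $H>0$, equal to $(H_0,0)$ near $\p\Omega$, and such that
\begin{equation}\label{hypfree}
\int_\Omega\big(H|v|^q+H^{1+q/2}\big)\,\d x\le A_q\,\eps^dV^{q+2}\qquad\text{for all }q\ge2.
\end{equation}
With these data and $\xi=0$, system~\eqref{sys} has a smooth solution with $H>0$ for all $t\ge0$. For $q\ge2$ it satisfies
\begin{equation}\label{moments}
\int_\Omega H^q\,\d x\le C_q\,\eps^dV^{2q},\qquad
\int_\Omega H|v|^q\,\d x\le C_q\,\eps^dV^{q+2}\big(1+V^2t/\kappa\big)^{q/2},
\end{equation}
where $C_q$ depends only on $q$, $\Omega$ and the constants in~\eqref{hypfree}.
\end{proposition}

\section{Upper bounds in dimension 1}\label{sec-up}

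In this section $\Omega=(0,L)$, a trajectory is fixed, and the constants $C$ depend only on $L$ and $H_0$.

\subsection{Truncated entropies}

Write $u=(H,m)$, $F(u)=(m,m^2/H+H^2/2)$ and $a=\sqrt H$. For a function $\psi$ of a real variable $s$, put
\[
\langle\psi(s)\rangle=\frac2\pi\int_{-1}^1\psi(v+2az)\sqrt{1-z^2}\,\d z.
\]
For a level $K>0$ we define
\[
S_K^\pm=H\big\langle(\pm s-K)_+\big\rangle,\qquad
Q_K^\pm=H\Big\langle\frac{s+v}{2}\,(\pm s-K)_+\Big\rangle,\qquad S_K=S_K^++S_K^-.
\]
These are entropy pairs~\cite{LPT}: with primes denoting derivatives in $u$, we have $(Q_K^\pm)'=(S_K^\pm)'F'$. They are $\mathcal C^2$ functions of $(a,v,K)$ for $a>0$, homogeneous of degrees $3$ and $4$ respectively. They vanish when $|v|+2a\le K$, and $0\le\pm\p_mS_K^\pm\le1$. With $z_K=(K-v)/(2a)$, two differentiations give
\begin{equation}\label{hess}
(S_K^+)''(u_x,u_x)=\frac a\pi\sqrt{(1-z_K^2)_+}\,\Big((v_x+2z_Ka_x)^2+4(1-z_K^2)\,a_x^2\Big)\ge0.
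\end{equation}
The formula for $S_K^-$ follows by changing $v$ into $-v$. We will use three elementary inequalities:
\begin{gather}
|m|\le KH+S_K,\qquad H\le9K^2+S_K/K,\label{elem1}\\
H(|v|+2a)\le C\,S_{0.98K}\quad\text{if }|v|+2a\ge K.\label{elem2}
\end{gather}
The first is Jensen's inequality. For the second, note that $\langle|s|\rangle\ge8a/(3\pi)\ge2K$ when $a\ge3K$. For the third, assume $v\ge0$ and keep only $z\ge0.99$ in the integral. There $s-0.98K\ge0.01(v+2a)$.

Now set
\[
P_K(t)=\int_0^LS_K\,\d x,\quad D_K(t)=\kappa\int_0^LS_K''(u_x,u_x)\,\d x,\quad N_K(t)=\int_{\{|v|+2a>K\}}|\xi|\,\d x,
\]
and $\oP(K)=\max_{[0,T]}P_K$. Since $S_K$ is even in $m$ and $Q_K^++Q_K^-$ is odd in $m$, the entropy balance has no boundary term. Hence
\begin{equation}\label{balance}
\dot P_K+D_K\le N_K .
\end{equation}
We put $K_0=1+6\sqrt{H_0}$, so that $P_K(0)=0$ for $K\ge K_0$. The function $\oP$ is continuous. It vanishes for large $K$, because $a$ and $v$ are bounded along the given trajectory.

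\subsection{Decay with respect to the level}

Water moving at speed $K$ must turn back within a time of order $L/K$. It can do so by passing through states with $|v|\le a$. The next lemma uses the dissipation which this passage causes.

\begin{lemma}\label{lem-level}
Let $K\ge K_0$ and $P=\oP(K)>0$. If $\oP(0.98K)\le\frac54P$, then
\[
P\le C\Big(\frac1{KP}+\frac1{\kappa K^3}\Big)\int_0^TN_K^2\,\d t.
\]
\end{lemma}

\begin{proof}
Choose a time interval $I$ on which $P_K$ goes from $\frac34P$ to $P$ while remaining at least $\frac34P$. Set $X=\int_IN_K\,\d t$ and $K'=1.02K$. By~\eqref{balance} and the convexity of $K\mapsto P_K(t)$,
\begin{equation}\label{onI}
\frac P4+\int_ID_K\,\d t\le X,\qquad P_{K'}\ge2P_K-P_{0.98K}\ge\frac P4\quad\text{on }I.
\end{equation}

\textit{Step 1.} Write $Z=(a,v)$ and $\Lambda=P/(\kappa K^2)$, and consider the sets of states
\[
\mathcal R=\{|v|\le a,\ |v|+2a\ge K'\}\ \subset\ \mathcal R'=\{|v|\le\tfrac32a,\ |v|+2a\ge1.01K\}.
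\]
Let $\mathcal R_t=\{x:Z(x,t)\in\mathcal R\}$. We claim that for almost every $t$
\begin{equation}\label{claim}
\int_{\mathcal R_t}\big(\kappa a|Z_x|^2+a^3|Z_x|+Ka^3\big)\,\d x\le C(1+\Lambda)D_K .
\end{equation}
On $\mathcal R'\cap\{v\ge0\}$ we have $-3/4\le z_K\le1/1.01$. By~\eqref{hess} and symmetry,
\begin{equation}\label{coerc}
a|Z_x|^2\le C\,S_K''(u_x,u_x)\quad\text{when }Z\in\mathcal R'.
\end{equation}
This bounds the first term of~\eqref{claim}. Moreover, by~\eqref{elem2} and the hypothesis, the integral of $a^3$ over $\{x:Z\in\mathcal R'\}$ is at most $CP$.

Suppose that $\mathcal R_t$ is not empty, and let $a_*$ be the maximum of $a$ on $\mathcal R_t$, attained at $x_*$. Then $a_*\ge K/3\ge2\sqrt{H_0}$. The closed disc of center $Z(x_*,t)$ and radius $a_*/500$ lies in $\mathcal R'$. By conservation of mass, $a=\sqrt{H_0}$ at some point, and there $Z$ is outside the disc. So there is an interval, of length $l$ say, on which $Z$ stays in the disc and goes from its center to its boundary. We have $la_*^3\le CP$. From~\eqref{coerc} and the Cauchy--Schwarz inequality we also have $\kappa a_*^3/l\le CD_K$. Therefore
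\[
a_*^6\le CPD_K/\kappa .
\]
Using $K\le3a_*$, we obtain $K\int_{\mathcal R_t}a^3\le Ca_*^6/K^2\le C\Lambda D_K$, and
\[
\int_{\mathcal R_t}a^3|Z_x|\le\Big(\int_{\mathcal R_t}a|Z_x|^2\Big)^{1/2}\Big(a_*^2\int_{\mathcal R_t}a^3\Big)^{1/2}
\le C\Big(\frac{PD_K}{\kappa}\Big)^{1/2}\frac{a_*^3}{K^2}\le C\Lambda D_K .
\]
This proves~\eqref{claim}.

\textit{Step 2.} Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Define
\[
(\tilde S^\pm,\tilde Q^\pm)=\zeta(\pm v/a)\,(S_{K'}^\pm,Q_{K'}^\pm).
\]
These functions vanish near $x=0$ and $x=L$, since $v=0$ at these points. As $S_{K'}^\mp\le S_{K'}^\pm$ when $\pm v\ge0$, they satisfy
\begin{equation}\label{tilde}
\pm\tilde Q^\pm\ge\frac K2\tilde S^\pm,\qquad S_{K'}\le2(\tilde S^++\tilde S^-)+3a^3\mathds 1_{\mathcal R}.
\end{equation}
For either sign, the chain rule gives
\[
\p_t\tilde S+\p_x\tilde Q-\kappa\p_x^2\tilde S=-\kappa\tilde S''(u_x,u_x)+(\tilde Q'-\tilde S'F')u_x+\xi\,\p_m\tilde S .
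\]
Near a state outside $\mathcal R$, the pair $(\tilde S,\tilde Q)$ is either zero or a convex entropy pair. On $\mathcal R$, the ratios $v/a$ and $K'/a$ stay in a fixed compact set. By homogeneity, the right-hand side is thus at most
\[
C\big(\kappa a|Z_x|^2+a^3|Z_x|\big)\mathds 1_{\mathcal R}+C|\xi|\,\mathds 1_{\{|v|+2a>K\}} .
\]
Let $G=\int_0^L\big((L-x)\tilde S^++x\tilde S^-\big)\,\d x$, so that $0\le G\le LP$. The weights are affine, so the term $\kappa\p_x^2\tilde S$ does not contribute to $\dot G$. From~\eqref{claim} and~\eqref{tilde} we get
\[
\dot G+\frac K4P_{K'}\le C(1+\Lambda)D_K+CN_K .
\]
Integrating over $I$ and using~\eqref{onI} yields $KP|I|\le C(1+\Lambda)X$. Since $X^2\le|I|\int_0^TN_K^2\,\d t$, we conclude that
\[
P\le4X\le C\,\frac{1+\Lambda}{KP}\int_0^TN_K^2\,\d t. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem-decay}
If $B\ge\max(\|\xi\|,\kappa\sqrt T)$, then for all $K\ge K_0$
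\[
\oP(K)\le C\,\Phi(K),\qquad\text{where }\ \Phi(K)=\frac{B}{\sqrt K}+\frac{B^2}{\kappa K^3}.
\]
\end{lemma}

\begin{proof}
The ratio $\oP/\Phi$ attains its maximum over $[K_0,\infty)$ at some $K$. It suffices to bound this maximum, which we may assume positive. If $K\le2K_0$, then~\eqref{balance} gives $\oP(K)\le\sqrt{LT}\,B\le\sqrt L\,B^2/\kappa\le C\Phi(K)$. If $K>2K_0$, maximality gives $\oP(0.98K)\le0.98^{-3}\,\oP(K)\le\frac54\oP(K)$. Lemma~\ref{lem-level} applies, with $\int_0^TN_K^2\,\d t\le LB^2$, and yields $\oP(K)\le C\Phi(K)$.
\end{proof}

\subsection{Estimates for the height}

\begin{lemma}\label{lem-height}
Let $K\ge1$, and assume that $\oP(k)\le C_1\kappa K^2(K/k)^{1/2}$ for all $k\ge K$. Then $\max H\le CK^2$, where $C$ also depends on $C_1$.
\end{lemma}

\begin{proof}
Extend $H$ evenly and $m$ oddly to $\R/2L\mathbb Z$. For $0<s\le1$, the periodic heat kernel satisfies
\[
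\|\mathcal G_s\|_{\L^\infty}+\|\p_x\mathcal G_s\|_{\L^1}\le Cs^{-1/2},\qquad\|\p_x\mathcal G_s\|_{\L^\infty}\le Cs^{-1}.
\]
Let $\tau=\vartheta\kappa/K^2$, with $\vartheta\in(0,1)$ to be chosen. For $t\in(0,T]$ and $\tau'=\min(t,\tau)$ we have
\[
H(t)=\mathcal G_{\kappa\tau'}*H(t-\tau')-\int_0^{\tau'}\p_x\mathcal G_{\kappa s}*m(t-s)\,\d s .
\]
The first term equals $H_0$ if $t\le\tau$. Otherwise, by~\eqref{elem1}, it is at most $9K^2+C(\kappa\tau)^{-1/2}\,\oP(K)/K\le C\vartheta^{-1/2}K^2$. In the integral we use the first inequality of~\eqref{elem1} at the level $k(s)=K(\tau/s)^{1/4}$. This bounds it by
\[
C\int_0^\tau\Big(\frac{k(s)}{\sqrt{\kappa s}}\max H+\frac{K^2}{s}\Big(\frac s\tau\Big)^{1/8}\Big)\d s\le C\sqrt\vartheta\,\max H+CK^2 .
\]
It remains to choose $\vartheta$ such that $C\sqrt\vartheta\le\frac12$.
\end{proof}

\begin{theorem}\label{th-up}
Let $d=1$ and $0<\kappa\le1$. There is a constant $C$, depending only on $L$ and $H_0$, such that every trajectory satisfies
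\[
\max H\le C\Big(1+T^{2/5}+\big(\|\xi\|/\kappa\big)^{4/5}\Big).
\]
\end{theorem}

\begin{proof}
Take $B=\max(\|\xi\|,\kappa\sqrt T)$ and $K=\max(K_0,(B/\kappa)^{2/5})$. Since $B\le\kappa K^{5/2}$, we have $\Phi(k)\le2\kappa K^2(K/k)^{1/2}$ for $k\ge K$. We conclude with Lemmas~\ref{lem-decay} and~\ref{lem-height}.
\end{proof}

The same lemmas show that a wave of this order requires a small depth in the control region.

\begin{theorem}\label{th-dry}
Let $d=1$ and $B_0>0$. There is $\kappa_0>0$ with the following property. If $\kappa\le\kappa_0$, $B\ge B_0$ and $\vartheta\in(0,1]$, then every trajectory with $\|\xi\|\le B$ and $\max H\ge\vartheta(B/\kappa)^{4/5}$ satisfies
\[
\inf_{\omega\times(0,T)}H\le C\,\vartheta^{-4}B^{2/5}\kappa^{3/5}.
\]
\end{theorem}

\begin{proof}
Let $K_*=(B/\kappa)^{2/5}$, and write the infimum as $H_{\min}=\lambda\kappa K_*$. We must show that $\lambda\le C\vartheta^{-4}$, so we may assume $\lambda\ge1$. By~\eqref{elem2}, the set $\{x\in\omega:|v|+2a>K\}$ has measure at most $C\oP(0.98K)/(H_{\min}K)$. Under the hypotheses of Lemma~\ref{lem-level} we thus have $\int_0^TN_K^2\,\d t\le CB^2P/(H_{\min}K)$, and that lemma gives
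\[
P\le C\frac{\kappa K_*^4}{\lambda K^2}+C\frac{K_*^4}{\lambda K^4}\,P .
\]
The last term can be absorbed if $K\ge K_1:=C_2\lambda^{-1/4}K_*$, with $C_2\ge1$ large. Since $H_{\min}\le H_0$, we have $K_1^4\ge B_0^2/(\kappa H_0)$. So for small $\kappa$ we have $K_1\ge K_0$, and also $B\ge\kappa\sqrt T$. Set
\[
\Phi_1(K)=\frac{\kappa K_*^4}{\lambda K^2}+\frac{\kappa K_*^5K_1^5}{K^8},
\]
and let $K$ maximize $\oP/\Phi_1$ over $[K_1,\infty)$. If $K\le2K_1$, then $K\le CK_*$, and Lemma~\ref{lem-decay} gives $\oP(K)\le C\kappa K_*^5K^{-3}\le C\Phi_1(K)$. If $K>2K_1$ and $\oP(K)>0$, the hypotheses of Lemma~\ref{lem-level} hold because $0.98^{-8}<\frac54$, and again $\oP(K)\le C\Phi_1(K)$. Hence $\oP\le C\Phi_1$ on $[K_1,\infty)$.

Finally let $K_2=C_2\lambda^{-1/8}K_*\ge K_1$. For $k\ge K_2$ we have $\Phi_1(k)\le2\kappa K_2^2(K_2/k)^2$. Lemma~\ref{lem-height} gives $\vartheta K_*^2\le\max H\le C\lambda^{-1/4}K_*^2$, as required.
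\end{proof}

\section{Construction of a high wave}\label{sec-wave}

Fix a point of $\omega$, which we take as the origin. If $d=1$, let $\Gamma=\{0\}$, with the counting measure. If $d=2$, let $\Gamma\subset\Omega$ be an embedded $\mathcal C^1$ arc containing the origin, with the length measure. This section is devoted to the following result.

\begin{proposition}\label{prop-wave}
Let $\beta>0$. There are $M_0\in(0,1)$ and $C$, depending only on $\Omega$, $\omega$, $\Gamma$, $T$, $H_0$ and $\beta$, with the following property. Let $\kappa\in(0,1]$, $V>0$ and $M$ satisfy
\begin{equation}\label{param}
V^{-2}\le M\le M_0,\qquad M=\kappa V\ \text{ if }d=1,\qquad M\le\kappa^2\ \text{ if }d=2,
\end{equation}
and put $\eps=\kappa/V$. Then there is a trajectory, with control $\xi=\xi_1+\xi_2$, such that:
\begin{itemize}
\item[(i)] $|\xi_1|\le C$, and moreover $\|\xi_1\|\le\beta$ if $d=1$;
\item[(ii)] $|\xi_2|\le CMV^2$, and $\xi_2$ vanishes outside a time interval of length $3/V$;
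\item[(iii)] $H(\cdot,T)\ge C^{-1}M\eps^{-d}$ on a subset of $\Gamma$ of measure at least $C^{-1}\eps^{d-1}$.
\end{itemize}
\end{proposition}

By~\eqref{param} we have $\eps\le1/V\le\sqrt{M_0}$, so $\eps$ and $1/V$ are as small as we wish. Also $V$, $1/\kappa$ and $1/M$ are at most $\eps^{-2}$. We write $O(\eps^\infty)$ for a quantity bounded by $C_N\eps^N$ for every $N$. Choose $R>0$ such that $\overline{\ball_{2R}}\subset\omega$ and $3R<T$. The trajectory is built on a time interval which starts at $-2R$ and ends before $R$, and it is translated in time at the end.

\subsection{The controlled phase}

Let $\Theta$ be the smooth nondecreasing function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $e^{-1/s}/(e^{-1/s}+e^{-1/(1-s)})$ in between. We have $\int_0^1\Theta=\frac12$, and $|\Theta^{(k)}|\le C_{k,\gamma}\Theta^\gamma$ for all $k$ and all $\gamma\in(0,1)$.

\paragraph{Drying a patch.}
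Let $\Lambda\ge1$ be a constant, to be fixed in Lemma~\ref{lem-cost}, and let $r=Re^{-\Lambda}/4$. We use the classical logarithmic cut-off, in space and time:
\[
f=\Theta\Big(1+\frac1\Lambda\log\frac{|(x,t)|}{R}\Big),\qquad
H^D=\frac{H_0}{d}\divg(xf),\qquad j^D=-\frac{H_0}{d}\,x\,\p_tf .
\]
Then $\p_tH^D+\divg j^D=0$. The pair $(H^D,j^D)$ equals $(H_0,0)$ for $|(x,t)|\ge R$, and it vanishes on $\ball_{3r}\times[-r,r]$. Since $x\cdot\nabla f\ge0$, we have $H^D\ge H_0f$. Consequently $H^D$, $j^D$ and each of their derivatives are $O((H^D)^\gamma)$ for every $\gamma\in(0,1)$.

\paragraph{The film.}
Let $\nu=2-d$, and define the profile $h>0$ on $\R^d$ by
\begin{equation}\label{profile}
\nu h+2\log h+|y|^2=0 .
\end{equation}
Then $e^{-1/2}\le h\,e^{|y|^2/2}\le1$ and $\nabla\log h=-2y/(2+\nu h)$. In particular, all derivatives of $\log h$ have polynomial growth. The width $\ell(t)$ of the film is defined by $\ell=1$ for $t\le0$, and by
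\[
\dot\ell=-\Theta(Vt)\,(V-2\kappa/\ell)\qquad\text{for }t\ge0 .
\]
It decreases towards $2\eps$. Define $t_1<t_2$ by $\ell(t_1)=\eps^{2/5}$ and $\ell(t_2)=4\eps$. We have $\ell\ge\frac12$ for $t\le1/V$, and $|\dot\ell|\ge V/2$ on $[1/V,t_2]$. Hence, for small $M_0$,
\begin{equation}\label{times}
1/V<t_1<t_2\le3/V\le r,\qquad t_2-t_1\le\tau:=2\eps^{2/5}/V .
\end{equation}
For $t\le t_1$ we have $|\dot\ell|\le V$ and $|\ddot\ell|\le CV^2$. For $t\ge1/V$ we have
\begin{equation}\label{ell}
\dot\ell=-V+2\kappa/\ell,\qquad\ddot\ell=-2\kappa\dot\ell/\ell^2 .
\end{equation}

To fit the tails of $h$ in the dry patch, we use the diffeomorphism
\[
\Xi:\ball_{2r}\to\R^d,\qquad\Xi(x)=\Big(1+\frac{\Theta(|x|/r-1)}{2r-|x|}\Big)x .
\]
It is the identity on $\ball_r$, it satisfies $\nabla\Xi\ge\mathrm I$, and each of its derivatives is bounded by a polynomial in $|\Xi|$. In $\ball_{2r}$ we set
\[
H^F=M\ell^{-d}\,h(\Xi/\ell)\det\nabla\Xi,\qquad w=\frac{\dot\ell}{\ell}(\nabla\Xi)^{-1}\Xi,\qquad v^F=w+\kappa\nabla\log H^F .
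\]
This is the pull-back by $\Xi$ of a dilation flow, so $\p_tH^F+\divg(H^Fw)=0$. The functions $H^F$ and $H^Fw$ extend smoothly by zero outside $\ball_{2r}$. For $t\le0$ we have $w=0$ and $H^F=Mn_0$, where $n_0$ is a fixed function whose derivatives are $O(n_0^\gamma)$ for every $\gamma\in(0,1)$.

\paragraph{Definition of the control.}
The mass of the film is borrowed from the surrounding water. Choose $n_1\in\mathcal C_c^\infty(\ball_{2R}\setminus\overline{\ball_R})$ with the same integral as $n_0$, and a field $W\in\mathcal C_c^\infty(\ball_{2R})$ with $\divg W=n_0-n_1$. Let $\Theta_1(t)=\Theta(2+t/R)$ and $\delta=e^{-1/\eps}$. For $t\le t_1$ we define
\begin{eqnarray*}
H&=&\delta H_0+(1-\delta)H^D+\Theta_1\,(H^F-Mn_1),\\
m&=&(1-\delta)j^D+H^Fw-M\dot\Theta_1W+\kappa\nabla H .
\end{eqnarray*}
This pair is smooth and solves the first equation of~\eqref{sys}. For small $M_0$ we have $H>0$, and even $H\ge H_0/2$ when $t\le-R$ or $|x|\ge R$. The pair equals $(H_0,0)$ when $t\le-2R$ or $|x|\ge2R$. For $t<t_1$ we define $\xi$ by the second equation of~\eqref{sys}, so that it is supported in $\omega$. For $t\ge t_1$ we set $\xi=0$. Finally, $\xi_2$ is the part of $\xi$ in $\ball_{2r}\times(0,t_1)$, and $\xi_1=\xi-\xi_2$.

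\begin{lemma}\label{lem-cost}
For a suitable $\Lambda$ and small $M_0$, assertions (i) and (ii) of Proposition~\ref{prop-wave} hold.
\end{lemma}

\begin{proof}
\textit{Step 1.} Outside $\ball_{2r}\times(0,t_1)$, the functions $H$, $m$ and their derivatives are bounded uniformly in the parameters, and
\begin{equation}\label{flat}
|m|+|\nabla m|+|\nabla H|\le C_\gamma H^\gamma\qquad\text{for every }\gamma\in(0,1).
\end{equation}
Indeed, either $H\ge H_0/2$, or $H$ is the sum of the nonnegative terms $\delta H_0$, $(1-\delta)H^D$ and $Mn_0$. With $\gamma=2/3$ we see that $\divg(m\otimes m/H)$ is bounded. Thus $|\xi_1|\le C$. If $d=2$ we take $\Lambda=1$.

Let $d=1$, and let $M\to0$, so that $\kappa\to0$ and $\delta\to0$ as well. Where $f=0$ we have $|\xi_1|\le CM$. Where $f>0$, we have pointwise $\limsup|\xi_1|\le|\xi^D|$, with
\[
\xi^D=\p_tj^D+\p_x\big((j^D)^2/H^D+(H^D)^2/2\big).
\]
With constants independent of $\Lambda$, we have $H_0f\le H^D\le C$, $|j^D|\le Cf^{2/3}$, and the first derivatives of $H^D$ and $j^D$ are bounded by $Cf^{2/3}/(\Lambda|(x,t)|)$. So $|\xi^D|\le C/(\Lambda|(x,t)|)$ on the annulus $Re^{-\Lambda}<|(x,t)|<R$, and $\xi^D=0$ beyond it. This gives $\|\xi^D\|_{\L^2(\{f>0\})}^2\le C/\Lambda$. We fix $\Lambda$ such that $C/\Lambda<\beta^2$. Since $\xi_1$ is uniformly bounded, Fatou's lemma gives $\|\xi_1\|\le\beta$ for small $M_0$.

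\textit{Step 2.} In $\ball_{2r}\times(0,t_1)$ we have $H=H^F+\delta H_0$ and $m=H^Fv^F$. Let $\xi^F$ be the expression~\eqref{resid} for the pair $(H^F,w)$. Then
\[
\xi-\xi^F=\delta H_0\nabla H^F-\divg\Big(\frac{\delta H_0H^F}{\delta H_0+H^F}\,v^F\otimes v^F\Big).
\]
The fraction is at most $(\delta H_0H^F)^{1/2}$, and its gradient is at most $(\delta H_0H^F)^{1/2}|\nabla\log H^F|$. Hence $\xi-\xi^F=O(\eps^\infty)$, which is harmless because $MV^2\ge1$.

For some fixed $N$, every term of $\xi^F$ is bounded by
\[
CMV^2\,\ell^{-N}(1+|\Xi|)^N\exp\big(-|\Xi|^2/(2\ell^2)\big).
\]
This is at most $CMV^2$ if $t\le1/V$ or $|x|\ge r$. In the remaining region, put $y=x/\ell$, so that $w=\dot\ell y$. By~\eqref{profile} we have $y+\nabla\log h=-\frac\nu2\nabla h$. Together with~\eqref{ell}, this shows that the first two terms of~\eqref{resid} add up to
\[
H^F\Big(\ddot\ell\,(y+\nabla\log h)+M\ell^{-d-1}\nabla h\Big)=H^F\,\frac{b\kappa^2}{\ell^3}\nabla h,
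\]
where
\begin{equation}\label{defb}
b=2\ \text{ if }d=1,\qquad b=M/\kappa^2\le1\ \text{ if }d=2 .
\end{equation}
This quantity and the last term of~\eqref{resid} are bounded by $CM\kappa^2\ell^{-d-3}$. Since $\eps^{2/5}\le\ell\le1$, we have $\kappa^2\ell^{-d-3}\le\kappa^2\eps^{-2}=V^2$.
\end{proof}

\subsection{Isolation of the film}

We now check~\eqref{hypfree} at time $t_1$. By~\eqref{param}, we have $V^{-2}\le M\le\eps^dV^2\le1$. Outside $\ball_{2r}$ the integrand is bounded, by~\eqref{flat} with $\gamma=1-1/q$. In $\ball_{2r}$ we have $H|v|^q\le H^F|v^F|^q$ and $H^F\le CM\ell^{-d}\le CV^2$. In $\ball_r$ we have $|v^F|\le2V|x|/\ell$, and in $\ball_{2r}\setminus\ball_r$ the Gaussian factor absorbs all powers of $|\Xi|$ and $1/\ell$. The integral in~\eqref{hypfree} is therefore at most $C_q(1+MV^q)\le C_q\eps^dV^{q+2}$.

Proposition~\ref{prop-free} thus continues the solution for $t\ge t_1$. The surrounding water is no longer held back, but it does not have time to reach the film. Let $\mathcal A=\{r/2\le|x|\le3r/4\}$.

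\begin{lemma}\label{lem-buffer}
For every $k\ge0$, uniformly on $[t_1,t_2]$, we have $\int_{\mathcal A}H(1+H+|v|)^k\,\d x=O(\eps^\infty)$.
\end{lemma}

\begin{proof}
Let $\chi_1$ be a cut-off function with values in $[0,1]$, supported in $\{r/4<|x|<r\}$ and equal to $1$ on $\mathcal A$. For $q>2$ put $Y=\int H\chi_1^q\,\d x$. Then $Y(t_1)=O(\eps^\infty)$, and
\[
\dot Y\le C_q\int H\big(|v|\chi_1^{q-1}+\kappa\chi_1^{q-2}\big)\,\d x .
\]
With $\tau$ as in~\eqref{times}, we have $\kappa\tau=2\eps^{7/5}$ and $\tau^2V^2(1+V^2\tau/\kappa)\le C\eps^{1/5}$. Young's inequality and~\eqref{moments} give
\[
\tau\dot Y\le Y+C_q\int_\Omega H\big((\tau|v|)^q+(\kappa\tau)^{q/2}\big)\,\d x\le Y+C_q\eps^{q/10}.
\]
Thus $Y\le C_q\eps^{q/10}$ on $[t_1,t_2]$. As $q$ is arbitrary, this settles the case $k=0$. The general case follows from the Cauchy--Schwarz inequality, because~\eqref{moments} bounds $\int_\Omega H(1+H+|v|)^{2k}\,\d x$ by a power of $1/\eps$.
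\end{proof}

\subsection{Change of variables and relative entropy}

On $[t_1,t_2]$ we introduce new variables and unknowns by
\[
y=\frac x\ell,\qquad\d\theta=\frac{\kappa}{\ell^2}\,\d t,\qquad\sigma=\frac\ell\eps,\qquad H=\frac{M}{\ell^d}\,\rho(y,\theta),\qquad v=\dot\ell\,y+\frac\kappa\ell\,U(y,\theta).
\]
From~\eqref{ell}, \eqref{param} and~\eqref{defb} we compute
\[
\frac{\d\sigma}{\d\theta}=-\sigma(\sigma-2),\qquad
\frac{\ell^3\ddot\ell}{\kappa^2}=-\frac{2\ell\dot\ell}{\kappa}=2(\sigma-2),\qquad
\frac{M\ell^{2-d}}{\kappa^2}=b+\nu(\sigma-2).
\]
As $\sigma$ decreases from $\eps^{-3/5}$ to $4$, the new time $\theta$ runs over an interval of length less than $1$. The first equation of~\eqref{sys} and equation~\eqref{vel} become
\begin{eqnarray}\label{lens}
\left\{\begin{array}{l}
\p_\theta\rho+\divg(\rho U)=\Delta\rho,\\[2pt]
\p_\theta U+(U\cdot\nabla)U+\nabla\Pi=\Delta U+2(\nabla\log\rho\cdot\nabla)U,
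\end{array}\right.
\end{eqnarray}
with
\[
\Pi=b\rho+(\sigma-2)\mu,\qquad\mu=\nu\rho+2\log\rho+|y|^2=\nu(\rho-h)+2\log(\rho/h).
\]
The large factor $\sigma-2$ thus multiplies a term which vanishes when $\rho=h$. This is the reason for~\eqref{profile} and~\eqref{ell}. Define
\[
\mathsf e=\frac\nu2(\rho-h)^2+2\Big(\rho\log\frac\rho h-\rho+h\Big),\qquad\mathsf i=\rho\,\Big|\nabla\log\frac\rho h\Big|^2 .
\]

\begin{lemma}\label{lem-entropy}
There is a numerical constant $\sigma_0\ge4$ such that, for small $M_0$ and as long as $\sigma\ge\sigma_0$,
\[
(\sigma-2)\int_{\ball_2}\mathsf e\,\d y+\int_{\theta(t_1)}^\theta(\sigma-2)\int_{\ball_2}\mathsf i\,\d y\,\d\theta'\le C .
\]
\end{lemma}

\begin{proof}
\textit{Step 1.} Let $\varphi=(\nu+2/h)\Delta h$. By~\eqref{profile} we have $|\varphi|\le C(1+|y|^2)$ with a numerical constant. As a function of $(\rho,h)$, the quantity $\mathsf e$ has partial derivatives $\mu$ and $-(\nu+2/h)(\rho-h)$. The chain rule gives
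\[
\mu\Delta\rho=\Delta\mathsf e+\varphi(\rho-h)-\nu|\nabla(\rho-h)|^2-2\,\mathsf i .
\]
From~\eqref{lens} we obtain
\begin{eqnarray*}
\p_\theta\big(\tfrac12\rho|U|^2\big)+\divg\big(\tfrac12\rho|U|^2U\big)+\rho U\cdot\nabla\Pi&=&\Delta\big(\tfrac12\rho|U|^2\big)-\rho|\nabla U|^2,\\
\p_\theta\big(\tfrac b2\rho^2+(\sigma-2)\mathsf e\big)+\Pi\divg(\rho U)&=&\Pi\Delta\rho-\sigma(\sigma-2)\mathsf e .
\end{eqnarray*}
Adding these identities, we see that $\mathcal E=\frac12\rho|U|^2+\frac b2\rho^2+(\sigma-2)\mathsf e$ satisfies
\begin{equation}\label{local}
\p_\theta\mathcal E+\divg\Big(\rho U\big(\tfrac12|U|^2+\Pi\big)\Big)-\Delta\mathcal E+2(\sigma-2)\,\mathsf i\le(\sigma-2)\big(\varphi(\rho-h)-\sigma\mathsf e\big).
\end{equation}
For every real $k$, convex duality gives $k\rho\le\rho\log(\rho/h)-\rho+h\exp k$. Hence
\[
k(\rho-h)\le\tfrac12\mathsf e+h(\exp k-1-k)\le\tfrac12\mathsf e+\tfrac12hk^2\exp|k| .
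\]
With $k=\varphi/(2\sigma)$, the right-hand side of~\eqref{local} is at most $\frac14h\varphi^2\exp(|\varphi|/(2\sigma))$. For $\sigma\ge\sigma_0$, with $\sigma_0$ large, the integral of this function over $\R^d$ is bounded by a numerical constant.

\textit{Step 2.} Let $\chi\in\mathcal C_c^\infty(\ball_{3r/4})$ take values in $[0,1]$, with $\chi=1$ on $\ball_{r/2}$. We multiply~\eqref{local} by $\chi(\ell y)$ and integrate by parts. The terms containing derivatives of $\chi$ involve no derivative of the solution. In the original variables they are bounded, for some fixed $N$, by
\[
C\eps^{-N}\int_{\mathcal A}\Big(h(x/\ell)+H(1+H+|v|)^3+H|\log H|^2\Big)\,\d x .
\]
Since $H|\log H|^2\le C(H^{1/2}+H^2)$ and $\ell\le\eps^{2/5}$, this is $O(\eps^\infty)$ by Lemma~\ref{lem-buffer}.

At time $t_1$ and for $|y|\le r/\ell$, we have
\[
\rho=h+\delta_1,\qquad\rho U=\nabla h+\delta_1(\sigma-2)y,\qquad\text{with }\delta_1=\delta H_0\ell^d/M=O(\eps^\infty).
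\]
Therefore $\rho|U|^2\le2|\nabla h|^2/h+2\delta_1\sigma^2|y|^2$ and $\mathsf e\le C\delta_1(1+|y|^2)$, so that $\int\chi(\ell y)\,\mathcal E\,\d y\le C$ at that time. The lemma follows by integration in $\theta$, over an interval of length less than $1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-wave}]
Only (iii) remains. Let $\sigma_*\ge\sigma_0$ be a constant to be chosen, and take $M_0$ so small that $\eps^{-3/5}>2\sigma_*$. Since $(\sigma-2)\,\d\theta=-\d\sigma/\sigma$, Lemma~\ref{lem-entropy} provides a time $t_*\in[t_1,t_2]$ at which
\[
\sigma_*\le\sigma\le2\sigma_*,\qquad\int_{\ball_2}\mathsf e\,\d y\le C/\sigma_*,\qquad\int_{\ball_2}\mathsf i\,\d y\le C,
\]
with $C$ independent of $\sigma_*$. Put $\psi=\sqrt{\rho/h}-1$. We have $\mathsf e\ge2h\psi^2$ and $\mathsf i=4h|\nabla\psi|^2$, and $h$ is bounded below on $\ball_2$. Thus $\|\psi\|^2_{\L^2(\ball_2)}\le C/\sigma_*$ and $\|\nabla\psi\|_{\L^2(\ball_2)}\le C$.

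If $d=1$, let $\Gamma'=\{0\}$. If $d=2$ and $\eps$ is small, the dilated arc $\Gamma/\ell$ contains a piece $\Gamma'$ which, after a rotation, is the graph over $[0,1]$ of a function vanishing at $0$ with slope at most $\frac12$ in absolute value. Integrating the derivative of $\psi^2$ along unit segments (vertical ones if $d=2$), we find
\[
\int_{\Gamma'}\psi^2\le C\|\psi\|_{\L^2(\ball_2)}\|\psi\|_{\W^{1,2}(\ball_2)}\le C\sigma_*^{-1/2}.
\]
We fix $\sigma_*$ such that this is at most $1/16$. Then $|\psi|\le\frac12$, and so $\rho\ge h/4$, on a subset of $\Gamma'$ of measure at least $3/4$. As $\sigma_*\eps\le\ell(t_*)\le2\sigma_*\eps$, this is (iii) at time $t_*$. The water is at rest for $t\le-2R$, and $t_*+2R<T$. We can therefore translate time so that $t_*$ becomes $T$. The state is continuous and is smooth on each side of the switching time, so we obtain a trajectory.
\end{proof}

\section{Application to the optimal control problem}\label{sec-appl}

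\subsection{In dimension 1}

\begin{theorem}\label{th-low}
Let $d=1$, $\eta\in\omega$ and $B_0>0$. There are $C$ and $\kappa_0>0$ such that, for $\kappa\le\kappa_0$ and $B_0\le B\le\kappa^{-3/2}$,
\[
C^{-1}\Big(\frac B\kappa\Big)^{4/5}\le\sup_{\|\xi\|\le B}H(\eta,T)\le\sup_{\|\xi\|\le B}\max H\le C\Big(\frac B\kappa\Big)^{4/5},
\]
the suprema being taken over trajectories.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th-up}. For the lower bound, apply Proposition~\ref{prop-wave} at the point $\eta$, with $\beta=B_0/2$, $V=c_1(B/\kappa)^{2/5}$ and $M=\kappa V$, where $0<c_1\le M_0$. We have $M=c_1B^{2/5}\kappa^{3/5}\le M_0$, and $MV^2=c_1^3B^{6/5}\kappa^{-1/5}\ge1$ for small $\kappa$. So~\eqref{param} holds. Moreover $\|\xi_2\|\le CMV^{3/2}=Cc_1^{5/2}B$, which is at most $B/2$ if $c_1$ is small. Thus $\|\xi\|\le B$, and $H(\eta,T)\ge C^{-1}M/\eps=C^{-1}V^2$.
\end{proof}

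Denote by $\mathcal V$ the value of $(\mathcal P)$, with $\eta$ free in $(0,L)$, and by $\mathcal V_c$ the value under the additional constraint $\|\xi\|^2\le c$.

\begin{corollary}\label{cor}
Let $d=1$. There is a constant $C$ such that, for every $\alpha>0$ and all $\kappa$ small enough (depending on $\alpha$):
\begin{itemize}
\item[(i)] $C^{-1}\alpha^{-2/3}\kappa^{-4/3}\le\mathcal V\le C\alpha^{-2/3}\kappa^{-4/3}$;
\item[(ii)] $\mathcal V_c=\mathcal V$ if $c\ge C\alpha^{-5/3}\kappa^{-4/3}$, whereas $\mathcal V_c\le\mathcal V/2$ if $c\le C^{-1}\alpha^{-5/3}\kappa^{-4/3}$;
\item[(iii)] every trajectory with $J\ge\mathcal V/2$ satisfies $\inf_{\omega\times(0,T)}H\le C(\kappa/\alpha)^{1/3}$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $\Sigma=\alpha^{-2/3}\kappa^{-4/3}$. A budget $B=\lambda\alpha^{-5/6}\kappa^{-2/3}$ satisfies $(B/\kappa)^{4/5}=\lambda^{4/5}\Sigma$ and $\alpha B^2=\lambda^2\Sigma$. By Theorem~\ref{th-up}, every trajectory with $\|\xi\|=B$ obeys
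\begin{equation}\label{Jup}
J\le C+\Sigma\,\big(C\lambda^{4/5}-\lambda^2/2\big).
\end{equation}
For fixed $\lambda>0$ and small $\kappa$ we have $1\le B\le\kappa^{-3/2}$, and Theorem~\ref{th-low} with $B_0=1$ gives $\mathcal V\ge\Sigma(C^{-1}\lambda^{4/5}-\lambda^2/2)$. Taking $\lambda$ small proves (i). By~\eqref{Jup} and (i), the inequality $J\ge\mathcal V/2$ forces $\lambda$ to lie between two positive constants when $\Sigma$ is large. This gives (ii). It also forces $\max H\ge C^{-1}(B/\kappa)^{4/5}$, and then (iii) follows from Theorem~\ref{th-dry}.
\end{proof}

\begin{remark}
For $\kappa=0$ and $d=1$ the value is infinite, already among smooth solutions and for every $c>0$. Indeed, in the definition of $(H^D,j^D)$ replace $f$ by $N-(N-1)f$, with $N>1$. For large $\Lambda$ the depth is at least $H_0/2$, and it equals $NH_0$ at the origin. The computation of Lemma~\ref{lem-cost} shows that the required force has squared norm at most $C_N/\Lambda$.
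\end{remark}

\subsection{In dimension 2}

\begin{theorem}\label{th-2D}
Let $d=2$, and let $\Gamma\subset\Omega$ be an embedded $\mathcal C^1$ arc which meets $\omega$. There are constants $c_0>0$ and $C_q$ such that the following holds for every $\kappa\in(0,1]$.
\begin{itemize}
\item[(i)] If $\alpha\kappa^3\le c_0$, the value of $(\mathcal P)$ is $+\infty$.
\item[(ii)] There is a sequence of trajectories such that $\max_\Gamma H_n(\cdot,T)\to\infty$, while $\|\xi_n\|_{\L^q}\le C_q$ for all $n$ and all $q\in[1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
We apply Proposition~\ref{prop-wave} at a point of $\Gamma\cap\omega$, with $\kappa$ fixed and $V\to\infty$. For (i), take $M=\min(M_0,\kappa^2)$. Then $\|\xi\|^2\le C(1+M^2V^3)$, and $\int_\Gamma H(\cdot,T)^2\ge C^{-1}M^2\eps^{-3}$. Hence
\[
J\ge M^2V^3\big(C^{-1}\kappa^{-3}-C\alpha\big)-C\alpha,
\]
which tends to $+\infty$ if $\alpha\kappa^3$ is small. For (ii), take $M=V^{-2}\log V$, which satisfies~\eqref{param} for large $V$. Then $\|\xi\|_{\L^q}\le C+CV^{-1/q}\log V\le C_q$, whereas $\max_\Gamma H(\cdot,T)\ge C^{-1}\kappa^{-2}\log V$.
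\end{proof}

\begin{remark}
Suppose that $\Gamma$ may be any smooth embedded arc of a prescribed length. It can then be wound inside a small disc where $H(\cdot,T)$ exceeds half of its maximum. By (ii), the value is then infinite for every $\alpha$, even under the constraint $\|\xi\|_{\L^p}^p\le c$, as soon as $c\ge C_p^p$. There is no conflict between (ii) and the local theory of~\cite{CKP}, in which the time horizon depends on $c$ and $\kappa$.
\end{remark}

\section{Conclusion}\label{sec-conc}

With a free target point, the parabolic regularization gives the one-dimensional wave-maximization problem a finite value, of exact order $\alpha^{-2/3}\kappa^{-4/3}$ as $\kappa\to0$, and every nearly optimal control almost dries a part of the control region. In dimension 2 the regularization does not give a finite value when the curve meets the control region and $\alpha\kappa^3$ is small. Three questions are left open. We do not know whether the one-dimensional supremum is attained by a trajectory with positive depth. We do not know whether the two-dimensional value is finite for a fixed curve when $\alpha\kappa^3$ is large. Finally, we have no lower bound for targets at a positive distance from $\omega$, where the water lying in the path of the film would have to be removed first.

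\appendix

\section{Global solutions of the uncontrolled system}

Global strong solutions with large data were obtained on the torus in~\cite{HMZ}. We need walls and explicit bounds, so we give the short argument which is available for the shallow-water pressure when $d\le2$. The estimate of the velocity moments is of the type introduced in~\cite{MV}. We use the following bounds for the Neumann heat semigroup (see~\cite[Lemma~1.3]{Win}), valid for $0<s\le1$ and $1<q_1\le q\le\infty$ with $q_1$ finite:
\begin{equation}\label{semi}
\|e^{s\Delta}\phi\|_{\L^q}\le Cs^{-\frac d2(\frac1{q_1}-\frac1q)}\|\phi\|_{\L^{q_1}},\qquad
\|e^{s\Delta}\divg\phi\|_{\L^q}\le Cs^{-\frac12-\frac d2(\frac1{q_1}-\frac1q)}\|\phi\|_{\L^{q_1}} .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop-free}]
The system is semilinear, with a smooth flux on $\{H>0\}$. The usual contraction argument in the maximal regularity class, as in~\cite[Appendix~A.1]{CKP}, gives a solution on a maximal interval $[0,t^*)$. It is smooth, since the data are smooth and constant near the boundary. If $t^*<\infty$, then either $\inf H=0$ or the solution is unbounded in $\mathscr U_q$ on $(0,t^*)$, for large $q$.

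\textit{Step 1.} The energy $E=\int_\Omega(H|v|^2+H^2)\,\d x$ satisfies $\dot E=-2\kappa\int_\Omega(H|\nabla v|^2+|\nabla H|^2)\,\d x$. Hence $E\le A_2\eps^dV^4$. Let $2\le q<\infty$ and $1/q_1=1/2+1/(2q)$, so that $\|m\|_{\L^{q_1}}\le E^{1/2}\|H\|_{\L^q}^{1/2}$. Let $N$ be the supremum of $\|H\|_{\L^q}$ over $[0,t']$, where $t'<t^*$. We apply Duhamel's formula to $H$ over a time $\eps^2/\kappa$, or from $t=0$ if $t$ is smaller than that. The second exponent in~\eqref{semi} is $-\frac12-\frac d4(1-\frac1q)>-1$, and we get
\[
N\le CV^2\eps^{d/q}+CV\eps^{d/(2q)}N^{1/2}.
\]
This gives the first estimate of~\eqref{moments}.

\textit{Step 2.} From~\eqref{vel} and the first equation of~\eqref{sys}, using $v=0$ on $\p\Omega$, we find
\begin{eqnarray*}
\frac{\d}{\d t}\int_\Omega H|v|^q&\le&-q\kappa\int_\Omega H|v|^{q-2}|\nabla v|^2+C_q\int_\Omega H^2|v|^{q-2}|\nabla v|\\
&\le&\frac{C_q}{\kappa}\int_\Omega H^3|v|^{q-2}\ \le\ \frac{C_q}{\kappa}\Big(\int_\Omega H|v|^q\Big)^{1-2/q}\Big(\int_\Omega H^{q+1}\Big)^{2/q}.
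\end{eqnarray*}
By Step 1, the derivative of $(\int_\Omega H|v|^q)^{2/q}$ is at most $C_q(\eps^dV^2)^{2/q}V^4/\kappa$. This gives the second estimate of~\eqref{moments}.

\textit{Step 3.} Suppose that $t^*<\infty$. By~\eqref{moments}, the functions $H^2$ and $m\otimes v$ are bounded in $\L^q(\Omega)$ for every finite $q$. The $\L^q$ estimate for the Dirichlet heat equation with a source in divergence form gives $\nabla m\in\L^q(\Omega\times(0,t^*))$. Maximal regularity then gives $H\in\mathscr U_q$ on $(0,t^*)$, so $\nabla H$ is bounded (take $q>d+2$). The maximum principle, applied to each component of~\eqref{vel}, shows that $v$ is bounded. Next,
\[
(\p_t-\kappa\Delta)\log H=\kappa|\nabla\log H|^2-v\cdot\nabla\log H-\divg v\ge-\frac{|v|^2}{4\kappa}-\divg v .
\]
Duhamel's formula and~\eqref{semi}, with $(q_1,q)=(4,\infty)$, bound $\log H$ from below. Consequently $\divg(m\otimes m/H)\in\L^q(\Omega\times(0,t^*))$, and $m\in\mathscr U_q$ on $(0,t^*)$, for every finite $q$. This contradicts the maximality of $t^*$.
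\end{proof}

\begin{thebibliography}{HMZ26}

\bibitem[BV19]{BV} F.~Berthelin and J.~Vovelle. Stochastic isentropic Euler equations. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 52, 2019. arXiv:1310.8093.

\bibitem[CCH18]{CCH} R.~Carles, K.~Carrapatoso, and M.~Hillairet. Rigidity results in generalized isothermal fluids. \emph{Ann. H. Lebesgue}, 1, 2018. arXiv:1803.07837.

\bibitem[CCS77]{CCS} K.~N. Chueh, C.~C. Conley, and J.~A. Smoller. Positively invariant regions for systems of nonlinear diffusion equations. \emph{Indiana Univ. Math. J.}, 26:373--392, 1977.

\bibitem[CKP18]{CKP} S.~Court, K.~Kunisch, and L.~Pfeiffer. Optimal control problem for systems of conservation laws, with geometric parameter, and application to the Shallow-Water Equations. arXiv:1801.07205, 2018.

\bibitem[Has19]{Has} B.~Haspot. Vortex solutions for the compressible Navier--Stokes equations with general viscosity coefficients in 1D: regularizing effects or not on the density. arXiv:1901.03150, 2019.

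\bibitem[HMZ26]{HMZ} X.~Huang, W.~Meng, and X.~Zhang. Global regularity of the multi-dimensional compressible Navier--Stokes--Korteweg system with large initial data. arXiv:2602.00455, 2026.

\bibitem[J\"un10]{Jun} A.~J\"ungel. Global weak solutions to compressible Navier--Stokes equations for quantum fluids. \emph{SIAM J. Math. Anal.}, 42:1025--1045, 2010.

\bibitem[LPT94]{LPT} P.-L. Lions, B.~Perthame, and E.~Tadmor. Kinetic formulation of the isentropic gas dynamics and $p$-systems. \emph{Comm. Math. Phys.}, 163:415--431, 1994.

\bibitem[MV07]{MV} A.~Mellet and A.~Vasseur. On the barotropic compressible Navier--Stokes equations. \emph{Comm. Partial Differential Equations}, 32:431--452, 2007.

\bibitem[NDZ15]{NDZ} H.~Nersisyan, D.~Dutykh, and E.~Zuazua. Generation of two-dimensional water waves by moving bottom disturbances. \emph{IMA J. Appl. Math.}, 80, 2015. arXiv:1211.3825.

\bibitem[Ser97]{Ser} D.~Serre. Solutions classiques globales des \'equations d'Euler pour un fluide parfait compressible. \emph{Ann. Inst. Fourier}, 47:139--153, 1997.

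\bibitem[Win10]{Win} M.~Winkler. Aggregation vs. global diffusive behavior in the higher-dimensional Keller--Segel model. \emph{J. Differential Equations}, 248:2889--2905, 2010.

\end{thebibliography}

\end{document}
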